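# The Unavoidable Cost of Optimization in Stochastic Programs of Critical Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royset and Szechtman bound the rate at which sample average approximation estimates the optimal value of a stochastic program as the computing budget $c$ grows. They call the loss relative to $c^{-1/2}$ the cost of optimization. We determine how much of this cost is unavoidable when the random function is a possibly nonconvex black box on $[0,1]^d$ whose Hölder norm of order $s$ has a bounded moment of some order $q>2$. Each evaluation costs one unit, and sample points may be reused. In the critical case $d=2s$, the minimax error at any fixed confidence level above $3/4$ is of exact order $(c/\log c)^{-1/2}$ for even $d$ and $c^{-1/2}\log c$ for odd $d$. This holds for both the optimal value and the optimality gap, and the lower bounds cover all adaptive randomized procedures. For Lipschitz functions of two variables, we also show that every procedure misses any prescribed faster rate on some fixed instance.

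## 1 Introduction

Sample average approximation (SAA) draws $m$ sample points and applies $n$ iterations of an optimization algorithm to the average of the resulting functions, at a cost of $c=nm$. Royset and Szechtman [14] study how to divide this budget. They obtain the rate $c^{-p/(2p+1)}$ for the optimal value when the algorithm has error of order $n^{-p}$. For linearly and superlinearly convergent algorithms they obtain $(c/\log c)^{-1/2}$ and $(c/\log\log c)^{-1/2}$. Each rate falls short of the canonical $c^{-1/2}$ by a factor that they call the *cost of optimization*.

These results concern one family of procedures, so they do not say whether the cost is due to SAA or to the problem. We examine this question in the setting of the standing assumption of [14], which asks for Lipschitz sample functions and no convexity. More generally, we allow smoothness of any order $s$ on $[0,1]^d$. Interpolation on a grid is then an optimization algorithm with $p=s/d$. The critical case is $p=1/2$, where sampling alone and optimization alone both permit the rate $c^{-1/2}$. It includes Lipschitz functions of two variables and functions of four variables with Lipschitz gradients. The rate given by [14] in this case is $c^{-1/4}$.

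The closest earlier work is that of Heinrich and Sindambiwe [10], who approximate a parametric integral uniformly by a multilevel method; see also [8, 9]. For bounded integrands of critical smoothness, their method has error of order $c^{-1/2}(\log c)^{3/2}$, and minimizing the approximation transfers this bound to the optimal value. Lower bounds for approximation do not transfer, because a minimum may be easier to find than the whole function. The two tasks are equivalent for deterministic algorithms on convex symmetric classes [13], but randomization changes the picture [12]. Lower bounds in simulation optimization usually assume independent noise at each evaluation; see [5] and the references there. Bounds that allow a sample point to be reused, such as those in [6], concern convex problems. For the critical nonconvex problem, we know of no earlier lower bound beyond $c^{-1/2}$.

We find the exact order. The unavoidable cost of optimization at $d=2s$ is $(\log c)^{1/2}$ for even $d$ and $\log c$ for odd $d$. The lower bounds use uniformly smooth sample functions, and the upper bounds assume a moment of order $q>2$ for the smoothness norm. Thus, for Lipschitz programs in the plane, the best possible rate is the one that [14] derives from a linearly convergent algorithm, although no such algorithm exists for this class.

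The lower bound hides a small bias along a nested sequence of cubes, in the spirit of the hidden paths of [2]. The main task is to build uniformly smooth noise on about $\log c$ scales such that an exact evaluation reveals only a bounded amount of information. Related bounds on the information in adaptive linear measurements and in bits appear in [1] and [3]. The upper bound avoids a union bound over the feasible set, as median elimination [7] does for finitely many alternatives. That method does not apply directly, since discarding scattered points saves no work on coarse scales. We instead discard whole cubes by comparing them with randomly chosen neighbors.

Section 2 states the problem. Sections 3 and 4 prove the lower and upper bounds in the critical case. Section 5 records the simpler noncritical rates.

## 2 Problem Statement and Assumptions

Let $X=[0,1]^d$, let $F:X\times\Omega\to\mathbb R$ be a random function, and set
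$$f(x)=\mathbb E[F(x,\omega)],\qquad f^*=\min_{x\in X}f(x).$$
For $s>0$ write $\bar s=\lceil s\rceil$. Let $\|g\|_s$ be the least number that bounds all partial derivatives of $g$ of order at most $\bar s-1$, as well as the Hölder constants with exponent $s-\bar s+1$ of those of order $\bar s-1$. Thus $s=1$ means Lipschitz continuity and $s=2$ means a Lipschitz gradient.

**Assumption 1** *For a given $q>2$, $\mathbb E\|F(\cdot,\omega)\|_s^q\le1$.*

For $s=1$, this is a normalized form of Assumption 1 in [14], with $q$ in place of $2$. We call an instance *bounded* if $\|F(\cdot,\omega)\|_s\le1$ for all $\omega$.

**Assumption 2** *Let $\omega^1,\omega^2,\ldots$ be independent sample points. A procedure with budget $c$ takes at most $c$ steps. In each step it chooses $(x,j)$ as a measurable function of earlier answers and an independent random seed, and it receives $F(x,\omega^j)$. It knows $d$, $s$, and $q$ and has no other access to the instance. It returns a number $\hat f$ and a point $\hat x\in X$.*

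SAA with $n$ evaluations of an average of $m$ functions has budget $nm$, as in [14]. For $d=2s$ we define
$$\rho(c)=\begin{cases}(c/\log c)^{-1/2}, & d\text{ even},\\ c^{-1/2}\log c, & d\text{ odd}.\end{cases}$$

A *cube* of level $\ell$ is a cell of the dyadic partition of $X$ with side $2^{-\ell}$. For a cube $v$, we write $r_v$ for its side, $|v|$ for its volume, and $v^-$ for the cube of the preceding level that contains it. When $d=2s$, we have $r_v^s=|v|^{1/2}$. The letters $K$ and $\kappa$ denote positive constants that depend only on $d,s,q$ and may change from line to line.

## 3 Lower Bound at Critical Smoothness

Suppose that $F$ carries noise of size $\sigma r_v^s$ on every cube of $L\asymp\log c$ levels. When $d=2s$, a bias of order $\sigma c^{-1/2}$ can be hidden in one unknown cube of each level. If these cubes are nested, the biases add up to $\sigma Lc^{-1/2}$. For noninteger $s$, smoothness permits $\sigma=1$. For integer $s$, the derivatives of order $s$ accumulate like a random walk, which calls for $\sigma=L^{-1/2}$. The next theorem confirms this calculation.

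**Theorem 1** *Suppose that $d=2s$ and Assumption 2 holds. There is a $\kappa>0$ such that, for all sufficiently large $c$ and every procedure with budget $c$,*

*(i) some bounded instance has $P(|\hat f-f^*|\ge\kappa\rho(c))\ge1/3$, and*

*(ii) some bounded instance has $P(f(\hat x)-f^*\ge\kappa\rho(c))\ge1/4$.*

*The instances are $\bar s$ times continuously differentiable, and the bounds remain true if each evaluation also returns all derivatives up to that order.*

We construct the random function, bound the information in an evaluation, and then prove the theorem.

### 3.1 The Random Function

Let $L=16^N$ be the largest power of $16$ with $2^{dL}\le c^{1/4}$. Let
$$\psi(x)=(x_1-1/2)\prod_{i=1}^d\big(x_i(1-x_i)\big)^{\bar s+1},\qquad x\in X,$$
and let $\psi_v$ be $\psi$ transferred affinely to the cube $v$ and extended by zero. The sample point is a vector $\xi=(\xi_v)$ indexed by the cubes of levels $0,\ldots,L-1$. Under the reference law $\mathbb P_0$, its entries are independent and identically distributed. We set
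$$F(x,\xi)=\sigma\sum_{v\text{ live}}|v|^{1/2}\zeta_v\psi_v(x).\tag{1}$$
The ingredients of (1), and the scores $T_v$ used below, depend on the parity of $d$.

**Odd $d$.** Let $\xi_v$ have density proportional to $\cos^6t$ on $(-\pi/2,\pi/2)$. Put $\sigma=1$, $\zeta_v=\xi_v$, and $T_v=6\tan\xi_v$. All cubes of level less than $L$ are live. The contribution of level $\ell$ to a derivative of order at most $\bar s-1$ is bounded by $K2^{-\ell/2}$ and has Lipschitz constant at most $K2^{\ell/2}$. Since $\sum_\ell\min\{2^{-\ell/2},2^{\ell/2}t\}\le Kt^{1/2}$, we obtain $\|F\|_s\le K$.

**Even $d$.** Let $\xi_v$ be standard normal. Put $\sigma=L^{-1/2}$ and $T_v=\xi_v$, and let $\zeta_v$ be $\xi_v$ clipped to $[-2^N,2^N]$. Then $\sigma|\zeta_v|\le2^{-N}$. For a cube $v$ of level at most $L$, define
$$G_v=\sigma\sum_{u\supsetneq v}|u|^{1/2}\zeta_u\psi_u\quad\text{on }v,\qquad y_v=\sup_{x\in v}|\nabla^sG_v(x)|_\infty,$$
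where $\nabla^s$ lists the partial derivatives of order $s$. The function $G_v$ is a polynomial of bounded degree.

Fix $x$, let $v_0\supset\cdots\supset v_L$ be the cubes containing it, and put $Y_\ell=\nabla^sG_{v_\ell}(x)$. Then $Y_\ell=\sigma\sum_{k<\ell}\zeta_{v_k}a_k$ with bounded deterministic vectors $a_k$. Moreover, $\nabla^s(|u|^{1/2}\psi_u)$ has Lipschitz constant at most $K/r_u$. Summing a geometric series, we find a constant $K_0$ such that
$$|Y_{\ell+1}-Y_\ell|_\infty\le K_02^{-N},\qquad\big|\,y_{v_\ell}-|Y_\ell|_\infty\big|\le K_02^{-N}.\tag{2}$$

We stop this walk to keep it bounded, using a rule that makes the stopping level cheap to describe. Fix a large constant $A>6K_0$ and let
$$D_i=16^{N-i},\qquad b_i=A(2-2^{-i}),\qquad i=0,\ldots,N.$$
A cube $v$ of level $\ell$ is *stopped* if $\ell=L$, or if $y_v>b_i$ for some $i$ such that $D_i$ divides $\ell$. It is *live* if no cube $u\supseteq v$ is stopped.

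Since $D_N=1$, live cubes have $y_v<2A$. If $v_\tau$ is the first stopped cube containing $x$, then $F=G_{v_\tau}$ on $v_\tau$ and $y_{v_\tau}\le2A+K$. The derivatives of lower order vanish on the boundary of $X$, so $\|F\|_s\le K$. Each coordinate of $Y_L$ has bounded variance. By (2) and Kolmogorov's inequality, we may therefore choose $A$ so that every cube of level less than $L$ is live with probability at least $1/2$.

For both parities, whether $v$ is live depends only on the coefficients of strictly larger cubes, and $\zeta_v$ has mean zero. It follows that
$$\mathbb E_0F(x,\xi)=0,\qquad\mathbb E_0[F(x,\xi)T_v]=\sigma\theta_v|v|^{1/2}\psi_v(x),\tag{3}$$
where $\theta_v=\mathbb P_0(v\text{ live})\,\mathbb E_0[\zeta_vT_v]\ge1/4$. Dividing $F$ by a constant gives a bounded instance under any law of $\xi$. We suppress this normalization.

### 3.2 Information per Evaluation

By numbering sample points in order of first use, we may assume that a procedure uses only $\xi^1,\ldots,\xi^c$. Let $T^j$ be the vector of scores of $\xi^j$. Let $\mathcal G$ be generated by the seed and all answers, including derivatives. Although an answer involves up to $L$ coefficients, the following bound does not depend on $L$.

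**Proposition 1** *For every procedure with budget $c$,*
$$\mathbb E_0\sum_{j=1}^c\big|\mathbb E_0[T^j\mid\mathcal G]\big|^2\le Kc.$$

**Proof.** We fix the seed and stack the $\xi^j$ and $T^j$ into vectors $\xi$ and $T$. By Jensen's inequality, revealing more information can only increase the left side.

*Odd $d$.* We answer a query $(x,j)$ by revealing the polynomial that equals $F(\cdot,\xi^j)$ on the level-$L$ cube containing $x$. This takes a bounded number of linear measurements of $\xi$. After orthonormalizing and padding, we observe $e_1\cdot\xi,\ldots,e_n\cdot\xi$, where $n\le Kc$ is fixed and each $e_k$ is determined by the preceding observations.

Let $\mathcal G_k$ be generated by the first $k$ observations, and let $\varphi$ be the density of $\xi$. By Fubini's theorem and induction, the conditional density given $\mathcal G_k$ is proportional to $\varphi$ on the affine subspace defined by those observations.

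The function $\varphi$ is twice continuously differentiable and has compact support. With $h_i=6+T_i^2/6$, its directional derivatives are
$$\partial_a\varphi=-(a\cdot T)\varphi,\qquad\partial_a\partial_b\varphi=\Big((a\cdot T)(b\cdot T)-\sum_ia_ib_ih_i\Big)\varphi.$$
Both integrate to zero over any affine subspace parallel to $a$. Hence, for bounded $\mathcal G_k$-measurable $a,b$ with $a\perp e_1,\ldots,e_k$,
$$\mathbb E_0[a\cdot T\mid\mathcal G_k]=0,\qquad\mathbb E_0[(a\cdot T)(b\cdot T)\mid\mathcal G_k]=\sum_ia_ib_i\mathbb E_0[h_i\mid\mathcal G_k].\tag{4}$$

Let $\Pi$ be the orthogonal projection onto the span of $e_1,\ldots,e_n$, with diagonal entries $\pi_i\in[0,1]$. Put
$$H_1=\mathbb E_0|\Pi T|^2,\qquad H_2=\mathbb E_0\sum_i\pi_iT_i^2.$$
Both are finite. Taking $a=b=e_{k+1}$ in (4) and summing over $k$ gives
$$H_1=\mathbb E_0\sum_i\pi_ih_i=6n+H_2/6.$$
Next take $k=n$, let $b$ be the $i$th coordinate vector, and let $a=b-\Pi b$. Then
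$$\mathbb E_0[T_i^2-T_i(\Pi T)_i\mid\mathcal G_n]=(1-\pi_i)\mathbb E_0[h_i\mid\mathcal G_n].$$
Multiplying by $\pi_i$, summing, and using $2xy\le x^2+y^2$ yields $H_2\le H_1+(H_1+H_2)/2$. Thus $H_2\le3H_1$, and so $H_1\le12n$. The first identity in (4) gives $\mathbb E_0[T\mid\mathcal G_n]=\mathbb E_0[\Pi T\mid\mathcal G_n]$, and the claim follows.

*Even $d$: a general bound.* Consider any adaptive protocol of bounded length that observes $n_l$ orthonormal linear measurements of the standard normal vector $\xi$ and $n_b$ bits. Each bit may be any measurable function of $\xi$ and the past. The counts may be random. Let $\mathcal H$ be its transcript. We claim that
$$\mathbb E_0\big|\mathbb E_0[\xi\mid\mathcal H]\big|^2\le3\,\mathbb E_0[n_l+n_b].\tag{5}$$

Let $\Pi$ project onto the measured directions. Regard $Z=\mathbb E_0[\xi-\Pi\xi\mid\mathcal H]$ as a function of the transcript, chosen so that $\Pi Z=0$ for every transcript. Put
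$$\Phi=Z\cdot\xi-\tfrac12|Z|^2+\tfrac14|\Pi\xi|^2-\tfrac12n_l\log2.$$
Let $\mathbb Q$ be the law under which the bits are replaced by independent fair coins, with the protocol extended arbitrarily to impossible histories. Under $\mathbb Q$, each measurement is standard normal given the past. Given the whole transcript, $\xi-\Pi\xi$ is standard normal on the unmeasured subspace. Hence $\mathbb E_{\mathbb Q}e^\Phi=1$.

Restricting this expectation to the event that all coins equal the true bits gives $\mathbb E_0[2^{-n_b}e^\Phi]\le1$. By Jensen's inequality,
$$\tfrac12\mathbb E_0|Z|^2+\tfrac14\mathbb E_0|\Pi\xi|^2\le(\log2)\,\mathbb E_0[n_b+n_l/2].$$
Since $\mathbb E_0[\xi\mid\mathcal H]=Z+\Pi\xi$, this proves (5).

*Even $d$: answering a query.* It remains to answer each query with a bounded expected number of measurements and bits. For every query we reveal the first stopped level $\tau$ on its path, the polynomial $G_{v_\tau}$, and the positions and values of any clipped coefficients on its path.

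Consider a new query $(x,j)$ with path $v_0\supset\cdots\supset v_L$. If $v_L$ contains an earlier query with the same $j$, everything is known. Otherwise, let $k$ be the least level such that $v_k$ contains no such query. Call the coefficients of $v_k,\ldots,v_{L-1}$ *fresh*. The past is determined by the coefficients on earlier paths, so the fresh coefficients are conditionally independent and standard normal.

First we use one bit to say whether a fresh coefficient is clipped, and if so we measure all fresh coefficients. The expected cost is at most $1+2L^2e^{-\sqrt L/2}\le K$. Each $G_{v_\ell}$ is now a known affine function of $\xi$ and can be revealed with $K$ measurements.

The earlier answers show whether $\tau<k$, and in that case they give $\tau$ and $G_{v_\tau}$. Suppose that $\tau\ge k$. We reveal $G_{v_k}$, and hence $y=y_{v_k}$. Let $J\in\{0,\ldots,N\}$ be the least integer such that, for every $i\in\{J,\ldots,N\}$,
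$$|Y_\ell-Y_{\ell'}|_\infty\le K_02^{-i}\quad\text{whenever }k\le\ell,\ell'\le L\text{ and }|\ell-\ell'|\le D_i.\tag{6}$$
By (2), condition (6) always holds for $i=N$. The increments in (6) involve only fresh coefficients, and a block of $D_i$ of them is sub-Gaussian with variance proxy $K\sigma^2D_i=K16^{-i}$. Apply the exponential maximal inequality to each of at most $16^i$ consecutive blocks. It shows that (6) fails for a given $i$ with conditional probability at most $K16^i\exp(-\kappa4^i)$. Thus $J$ has conditional mean at most $K$, and we reveal it in unary.

By (2) and $A>6K_0$, for $i\ge J$ and $\ell,\ell'$ as in (6),
$$|y_{v_\ell}-y_{v_{\ell'}}|<A2^{-i-1}.\tag{7}$$
We show that $k$, $y$, and $J$ leave at most $16^J+34$ candidates for $\tau$. Let $i$ be the least index such that $D_i$ divides $\tau$. If $i\le J$, then $\tau$ is one of the $16^J+1$ multiples of $D_J$ in $[0,L]$.

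Suppose that $i>J$. Then $\tau<L$ and $y_{v_\tau}>b_i$. Let $\ell$ be the largest multiple of $D_{i-1}$ below $\tau$. If $\ell\ge k$, then (7) gives $y_{v_\ell}>b_i-A2^{-i}=b_{i-1}$, so $v_\ell$ would already be stopped. Hence $\ell<k$. It follows that $\tau$ is among the first $16$ multiples of $D_i$ from $k$ onward, and (7) gives $y>b_{i-1}$.

Let $i_0\le N$ be the largest index with $y>b_{i_0-1}$, so that $i\le i_0$. The cases $i=i_0$ and $i=i_0-1$ give at most $32$ candidates. If $i\le i_0-2$, let $\ell'$ be the first multiple of $D_{i_0-2}$ from $k$ onward. By (7),
$$y_{v_{\ell'}}>b_{i_0-1}-A2^{-(i_0-1)}=b_{i_0-2},$$
so $v_{\ell'}$ is stopped. Since $\tau$ is also a multiple of $D_{i_0-2}$, we must have $\tau=\ell'$. This proves the count.

We can therefore reveal $\tau$ with $4J+K$ bits and then $G_{v_\tau}$ with $K$ measurements. The expected cost of the query is bounded, and (5) completes the proof. □

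### 3.3 Proof of Theorem 1

Let $\lambda=ac^{-1/2}$, with $a\in(0,1)$ to be chosen. For $z\in X$, define the vector $\beta(z)$ by
$$\beta_v(z)=-\lambda|v|^{-1/2}\operatorname{sgn}\psi_v(z).$$
The functions $|v|^{-1/2}\operatorname{sgn}\psi_v$ are orthonormal Haar functions. Therefore, for every vector $t$,
$$\int_X(\beta(z)\cdot t)^2dz=\lambda^2|t|^2.\tag{8}$$
Also, $|\beta(z)|^2\le\lambda^22^{dL}\le c^{-3/4}$.

Let $\chi$ denote clipping to $[-1/2,1/2]$. Let $\mathbb P_z$ have density $1+\chi(\beta(z)\cdot T)$ with respect to $\mathbb P_0$. This is a probability law by symmetry. We have $|\chi(t)-t|\le t^2$, and the scores are independent and symmetric with bounded fourth moments. Hence
$$\mathbb E_0\big(\chi(\beta(z)\cdot T)-\beta(z)\cdot T\big)^2\le K|\beta(z)|^4\le Kc^{-3/2}.\tag{9}$$

The optimal value under $\mathbb P_0$ is zero. By (3) and (9), the objective $f_z$ under $\mathbb P_z$ satisfies
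$$f_z^*\le f_z(z)\le-\tfrac14\lambda\sigma\Psi(z)+Kc^{-3/4},\qquad\Psi(z)=\sum_v|\psi_v(z)|.$$
Put $\kappa_0=\frac12\int_X|\psi|$. Since $0\le\Psi\le L$ and $\int_X\Psi=2\kappa_0L$, the set $X_0=\{\Psi\ge\kappa_0L\}$ has volume at least $\kappa_0$. For $z\in X_0$ and large $c$, we get
$$f_z^*\le-\kappa a\rho(c).\tag{10}$$

Each answer is a function of a single sample point, chosen on the basis of the past. By induction, $\xi^1,\ldots,\xi^c$ remain conditionally independent given $\mathcal G$. The likelihood ratio of the transcript is thus $\prod_j(1+u_j)$, where
$$u_j=\mathbb E_0[\chi(\beta(z)\cdot T^j)\mid\mathcal G].$$
Here $|u_j|\le1/2$ and $\mathbb E_0u_j=0$. Let $\mathrm{KL}(z)=-\sum_j\mathbb E_0\log(1+u_j)$ be the Kullback–Leibler divergence between the two transcript laws. Using $-\log(1+u)\le-u+u^2$ and (9), we obtain
$$\mathrm{KL}(z)\le\sum_j\mathbb E_0u_j^2\le2\sum_j\mathbb E_0\big(\beta(z)\cdot\mathbb E_0[T^j\mid\mathcal G]\big)^2+Kc^{-1/2}.$$
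By (8) and Proposition 1, $\int_X\mathrm{KL}(z)\,dz\le Ka^2+Kc^{-1/2}$.

For a small fixed $a$ and large $c$, some $z\in X_0$ therefore has $\mathrm{KL}(z)\le1/8$. By Pinsker's inequality, the transcript laws under $\mathbb P_0$ and $\mathbb P_z$ are within $1/4$ in total variation. Under one of them, the error of $\hat f$ is at least $|f_z^*|/2$ with probability at least $3/8$. Together with (10), this proves (i).

For (ii), append $c$ fresh evaluations at $\hat x$. On a bounded instance, their average estimates $f(\hat x)$ with variance at most $1/c=o(\rho(c)^2)$. If (ii) failed with a sufficiently small $\kappa$, this procedure would contradict (i) for the budget $2c$. □

The results of [14] are $O_p(1)$ statements about a fixed instance, while the instances above depend on $c$. The next result removes this difference in the Lipschitz case. Fixed-instance lower bounds for convex optimization are developed in [11].

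**Corollary 1** *Let $d=2$ and $s=1$, and let $0<\gamma(c)=o((c/\log c)^{-1/2})$. For every sequence of procedures with budgets $c=1,2,\ldots$ and outputs $\hat f_c$, there is a single bounded instance for which $(\hat f_c-f^*)/\gamma(c)$ is not $O_p(1)$.*

**Proof.** Give $\{g:\|g\|_1\le1\}$ the uniform topology. Let $\mathcal M$ consist of the Borel laws on this set whose mean is continuously differentiable and vanishes, with its gradient, on the boundary of $X$. Convergence in total variation implies convergence of the means in $\|\cdot\|_1$, so $\mathcal M$ is complete in total variation. It also implies convergence of the law of each $\hat f_c$. Consequently, the sets
$$\mathcal M_n=\{\nu\in\mathcal M:P_\nu(|\hat f_c-f^*|\le n\gamma(c))\ge0.9\text{ for all }c\ge n\}$$
are closed. By Baire's theorem, it suffices to show that they have empty interior.

Fix $\nu\in\mathcal M$ with mean $f$, and fix $\theta\in(0,1/2)$. Let $x^*$ be a minimizer, so that $\nabla f(x^*)=0$. Take a smooth cutoff $\chi_r$ with values in $[0,1]$ and gradient at most $K/r$, equal to one within distance $r$ of $x^*$ and zero beyond distance $2r$. Then $g=-\chi_r(f-f^*)$ satisfies $\|g\|_1\to0$ as $r\to0$. For small $r$, $g$ and $\nabla g$ vanish on the boundary, because either $x^*$ is interior or $f^*=0$. Fix such an $r$ with $\|g\|_1\le\theta$. We have $f+g\ge f^*$, with equality on a square $S\subset X$ of some side $r'>0$.

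Take any normalized instance from the proof of Theorem 1, with optimal value $w\le0$. Shrink its sample functions to $S$, multiply them by $r'$, and extend them by zero. Call the resulting law $\nu_1$. The mixture
$$\nu'=(1-2\theta)\nu+\theta\,\delta_{(1-2\theta)g/\theta}+\theta\nu_1$$
belongs to $\mathcal M$, lies within $2\theta$ of $\nu$, and has optimal value $(1-2\theta)f^*+\theta r'w$.

Any procedure for $\nu'$ can be simulated, with the same budget, to estimate $w$. By Theorem 1, for every large $c$ some choice of $\nu_1$ forces an error of at least $\theta r'\kappa\rho(c)$ with probability at least $1/3$. For large $c$ this exceeds $n\gamma(c)$, so $\nu'\notin\mathcal M_n$. □

## 4 Rate-Optimal Procedure at Critical Smoothness

A multilevel estimate with error of order $\rho(c)$ at a typical point fits within the budget. Minimizing it is unsafe, because the minimum may select an atypically large error. We use such estimates only to identify a few promising cubes, whose total volume is so small that they can be examined very accurately.

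**Theorem 2** *Suppose that $d=2s$ and Assumption 2 holds. For every $\alpha\in(0,1)$ there is a constant $K_\alpha$ such that, for all sufficiently large $c$, some procedure with budget $c$ satisfies*
$$P\big(|\hat f-f^*|+f(\hat x)-f^*>K_\alpha\rho(c)\big)\le\alpha$$
*on every instance satisfying Assumption 1.*

### 4.1 Multilevel Differences

We use randomly shifted interpolation, as in [9]. Fix a tensor grid in $[0,1/2]^d$ with $\bar s+1$ points on each axis. Shift it by an independent vector $U$ that is uniform on $[0,1/2]^d$. Let $I_vg$ be the polynomial of degree at most $\bar s$ in each variable that interpolates $g$ on the affine image of this grid in the cube $v$. Write $\|\cdot\|_v$ for the supremum norm on $v$. With $I_{X^-}=0$, define on $v$
$$\Delta_v=I_vF-I_{v^-}F,\qquad\mu_v=\mathbb E\Delta_v,\qquad V_v=\mathbb E\|\Delta_v\|_v^2,\qquad f_v=\sum_{u\supseteq v}\mu_u.$$
One draw of $\Delta_v$ uses a new pair $(\omega,U)$ and costs at most $K$ evaluations. Taylor's theorem gives $\|g-I_vg\|_v\le K\|g\|_sr_v^s$, and hence
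$$\|\Delta_v\|_v\le K\|F\|_sr_v^s,\qquad V_v\le Kr_v^{2s},\qquad\|f-f_v\|_v\le Kr_v^s.\tag{11}$$

Our polynomials lie in a space of fixed dimension, which has three standard consequences. First, for such a polynomial $P$,
$$|P(x)-P(x')|\le K(r_v/r_u)\|P\|_u\qquad(x,x'\in v\subseteq u).\tag{12}$$
Second, the average of $m$ draws estimates $\mu_v$ with mean-squared error at most $KV_v/m$ in $\|\cdot\|_v$. Third, given $\bar V\ge V_v$ and $\delta\le1/2$, a coefficientwise median of means estimates $\mu_v$ to accuracy $t$ with failure probability at most $\delta$, at a cost of at most
$$K(1+\bar V/t^2)\log(1/\delta).\tag{13}$$

The gain for even $d$ comes from a square-function estimate of the kind due to Dorronsoro [4].

**Proposition 2** *If $d=2s$ is even and Assumption 1 holds, then $\sum_{v\subsetneq u}V_v\le K|u|$ for every cube $u$.*

**Proof.** Subtracting from $F$ a polynomial $P$ of degree at most $s$ does not change $\Delta_v$ for $v\ne X$. Each interpolation point has density at most $K/|v^-|$ on $v^-$. Thus
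$$\mathbb E_U\|\Delta_v\|_v^2\le K|v^-|^{-1}\inf_P\int_{v^-}(F-P)^2.$$
It suffices to prove that
$$\sum_{w\subseteq u}|w|^{-1}\inf_P\int_w(g-P)^2\le K|u|\,\|g\|_s^2.$$
By subtracting a Taylor polynomial of degree $s-1$ and rescaling, we may take $u=X$.

Extend $g$ to the Sobolev space $H^s(\mathbb R^d)$ with norm at most $K\|g\|_s$. For level $\ell$, split its Fourier transform at $|t|=2^\ell$. Keep the high-frequency part as an error. Approximate the low-frequency part on each cube by the Poincaré inequality of order $s+1$. Since $d=2s$, level $\ell$ contributes at most
$$K2^{2s\ell}\int\min\{1,(2^{-\ell}|t|)^{2s+2}\}\,|\hat g(t)|^2dt.$$
The sum over $\ell\ge0$ is at most $K\int|t|^{2s}|\hat g(t)|^2dt\le K\|g\|_s^2$. □

### 4.2 Proof of Theorem 2

Let $\epsilon>0$ be small, and set
$$L=\lceil\log_2(1/\epsilon)\rceil,\qquad k=\lceil(\log L)^2\rceil,\qquad B=2^{dk},\qquad\eta=\epsilon L^{-1/4}.$$
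Note that $B$ grows faster than any power of $L$. Put $\Gamma=1$ for even $d$ and $\Gamma=L$ for odd $d$. We construct a procedure with error $O(\epsilon)$ and cost $O(\Gamma L\epsilon^{-2})$. All asymptotic statements refer to $\epsilon\to0$ and are uniform over instances.

Let $H$ be the largest integer with $B^{-H}\ge B\epsilon^2$. The *tree* consists of the cubes of level at most $kH$. It has at most $2/(B\epsilon^2)$ cubes, and $kH\le2L$. A *node* is a tree cube whose level is a multiple of $k$. The words parent and child refer to nodes, and $v^\uparrow$ denotes the parent of $v$. The *leaves* are the nodes of level $kH$ and have volume less than $B^2\epsilon^2$. Every other node has $B$ children.

Different estimates below use independent draws. For the analysis, we imagine that all of them are generated in advance and that each is paid for only if it is used.

**Step 0: variance bounds.** For each tree cube, $R=\|\Delta_v\|_v^2/|v|$ satisfies $\mathbb ER^{q/2}\le K$. Truncating $R$ at $M=L^{2/(q-2)}$ lowers its mean by at most $K/L$. By Hoeffding's inequality, $\lceil M^2L^4\rceil$ draws estimate the truncated mean within $1/L$, except with probability $2e^{-2L^2}$. At total cost $o(\epsilon^{-2})$, and with probability $1-o(1)$, we thus obtain numbers satisfying
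$$V_v\le\bar V_v\le V_v+K|v|/L$$
for all tree cubes. We condition on such an outcome. Proposition 2 for even $d$, and (11) for odd $d$, give
$$\sum_{v\subsetneq u,\ v\text{ in the tree}}\bar V_v\le K\Gamma|u|.\tag{14}$$

**Step 1: local comparisons.** For every tree cube, compute an estimate $\tilde\mu_v$ with accuracy $\eta/k^2$ and failure probability $B^{-4}$. By (13) and (14), this costs at most $Kk^5\Gamma\eta^{-2}=o(\Gamma L\epsilon^{-2})$. Put
$$\tilde f_v=\sum_{u\supseteq v}\tilde\mu_u,\qquad e_v=\tilde f_v-f_v.$$

We next define what it means to *solve* a node $w$. Let $\bar L$ be the least level at which the last bound in (11) is at most $\eta/k$, and let $\Lambda$ be $\bar L$ minus the level of $w$. Estimate $\mu_v$ for every $v\subsetneq w$ of level at most $\bar L$, with accuracy $\eta/(k\Lambda)$ and failure probability $B^{-4}2^{-d\Lambda-1}$. Adding these estimates to $\tilde f_w$ gives a piecewise polynomial $\phi_w$. With probability at least $1-B^{-4}$ the solve succeeds, meaning that
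$$\|\phi_w-f-e_w\|_w\le2\eta/k.$$
We record $\tilde W(w)=\inf_w\phi_w$ and a point $\hat x_w\in w$ with $\phi_w(\hat x_w)\le\tilde W(w)+\eta$. Write $W(w)=\inf_wf$.

By (11) and (13), solving $w$ costs at most
$$K|w|k^2(\Lambda+k)^4\eta^{-2}\le|w|L^5\epsilon^{-2}.\tag{15}$$
For a leaf, $\Lambda\le Kk$. Solving all leaves therefore costs at most $Kk^6\eta^{-2}=o(L\epsilon^{-2})$.

Call a node $u$ *sound* if both of the following hold:

- The estimates $\tilde\mu_v$ succeed for all tree cubes that contain $u$ or lie in $u$ at most $2k$ levels below it.
- The solves of $u$, its children, and its grandchildren succeed.

A node is unsound with probability at most $K(L+B^2)B^{-4}\le1/B$. If $u$ is sound, then (12) shows that $e_u$ varies by at most $K\eta/k^2$ on $u$. If, moreover, $w$ is $u$, a child, or a grandchild, then $\|e_w-e_u\|_w\le2\eta/k$. For small $\epsilon$, it follows that
$$|\phi_w(x)-f(x)-e_u(x')|\le\eta\qquad(x\in w,\ x'\in u).\tag{16}$$
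Thus nearby estimates are accurate up to a common offset.

**Step 2: pilots.** Each nonleaf node $v$ draws $\lceil\sqrt B\rceil$ of its children independently and uniformly. These are its *pilots*. A leaf is its own pilot. We solve all pilots. Let $Q(v)$ and $\tilde Q(v)$ be the minima of $W$ and $\tilde W$ over the pilots of $v$. The nonleaf pilots have total volume at most $2HB^{-1/2}$, so by (15) they cost $o(\epsilon^{-2})$.

Call a node $w\ne X$ *exceptional* if $W(w)<Q(w^\uparrow)$. By exchangeability, a uniformly chosen child of a given node is exceptional with probability at most $B^{-1/2}$. Call a point *marked* if it lies in an unsound or exceptional node. The expected volume of the marked points is at most
$$b=KLB^{-1/2},$$
which tends to zero faster than any power of $1/L$.

**Step 3: screening.** Let $N=\lfloor\frac18\log_2L\rfloor$, $\epsilon_i=2^{-i}\epsilon$, and $\alpha_i=2^{-i}\alpha/4$. For small $\epsilon$ we have $4\eta\le\epsilon_N$.

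In round $i=1,\ldots,N$, let $\hat\mu_w^i$ be the average of $\lceil K_1L\bar V_w/(\alpha_i\epsilon_i^2)\rceil$ draws of $\Delta_w$, where $K_1$ is a large constant. For nodes $v\subsetneq u$, let $x_v$ be the center of $v$ and set
$$S_i(u,v)=\tilde Q(v)-\tilde Q(u)+\sum_{v\subseteq w\subsetneq u}(\hat\mu_w^i-\tilde\mu_w)(x_v),$$
where the sum runs over cubes.

Start with $\mathcal S_0=\{X\}$. For each $u\in\mathcal S_{i-1}$, place in $\mathcal S_i$ the maximal nodes $v\subsetneq u$ with $S_i(u,v)\le-2\epsilon_i$. Round $i$ needs draws only for cubes strictly inside members of $\mathcal S_{i-1}$. After the last round, we solve all nodes in $\mathcal S_N$.

Say that round $i$ *fails at $x$* if, for some nodes with $x\in v\subsetneq u$,
$$\Big|\sum_{v\subseteq w\subsetneq u}(\hat\mu_w^i-\mu_w)(x_v)\Big|>\epsilon_i/2.$$
By (12), replacing $x_v$ with $x$ changes this sum by at most $K\max_{w\ni x}\|\hat\mu_w^i-\mu_w\|_w$. After the replacement, it is a difference of partial sums of independent centered variables. By Doob's inequality, the maximum over $u$ and $v$ has second moment at most
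$$K\sum_{w\ni x}\mathbb E\|\hat\mu_w^i-\mu_w\|_w^2\le K\alpha_i\epsilon_i^2/K_1.$$
We choose $K_1$ so that round $i$ fails at any given $x$ with probability at most $\alpha_i$. These events are independent across rounds.

Suppose that $x\in v\subsetneq u$, that $u$ and $v$ are sound, and that round $i$ does not fail at $x$. Apply (16) to both $u$ and $v$ with $x'=x_v$, and use $e_v-e_u=\sum_{v\subseteq w\subsetneq u}(\tilde\mu_w-\mu_w)$. The offsets cancel, leaving
$$|S_i(u,v)-(Q(v)-Q(u))|\le2\eta+\epsilon_i/2\le\epsilon_i.\tag{17}$$
If $v$ is selected from $u$ in this situation, then $Q(v)<Q(u)$. The child of $u$ containing $v$ is then exceptional, and $x$ is marked.

An unmarked point can therefore be covered by $\mathcal S_i$ only if rounds $1,\ldots,i$ all fail at it. The members of $\mathcal S_i$ are disjoint, so
$$\mathbb E\sum_{v\in\mathcal S_i}|v|\le2^{-i(i+1)/2}+b.\tag{18}$$
By (14), the expected cost of all rounds is at most
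$$\frac{KN}{B\epsilon^2}+\frac{K\Gamma L}{\alpha\epsilon^2}\sum_{i=1}^N8^i\big(2^{-i(i-1)/2}+b\big)\le\frac{K\Gamma L}{\alpha\epsilon^2}.$$
By (15) and (18), solving $\mathcal S_N$ has expected cost $o(\epsilon^{-2})$.

**Step 4: promotion.** Visit the nodes other than the root and the leaves, from fine to coarse. Solve $v$, if it is not yet solved, whenever it has a solved child $w$ with
$$\tilde W(w)<\tilde Q(v^\uparrow)-2\eta.$$
If $v^\uparrow$ is sound, (16) shows that $\tilde W(w)-\tilde Q(v^\uparrow)$ is within $2\eta$ of $W(w)-Q(v^\uparrow)$. Hence every node solved in this step is exceptional or has an unsound parent, and so it consists of marked points. These nodes have expected total volume at most $Hb$, and their expected cost is $o(\epsilon^{-2})$.

Finally, let $w$ minimize $\tilde W$ among the solved children of the root. Return $\hat x=\hat x_w$, and let $\hat f$ be the average of $\lceil L\epsilon^{-2}\rceil$ fresh evaluations at $\hat x$.

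**Accuracy.** Fix a minimizer $x^*$, and let $v_0\supset\cdots\supset v_H$ be the nodes containing it. With probability at least $1-\alpha/4-o(1)$, all these nodes are sound and no round fails at $x^*$. We work on this event. By (16),
$$f(\hat x)\le W(w')+3\eta\quad\text{for every solved child }w'\text{ of the root}.\tag{19}$$
Put $g_t=Q(v_t)-f^*\ge0$, so that $g_H=0$. If $g_0\le5\epsilon$, then (19), applied to the pilots of the root, gives $f(\hat x)\le f^*+6\epsilon$.

Suppose that $g_0>5\epsilon$, and let $t^*\ge1$ be the first index with $g_{t^*}\le4\eta$. Step 4 has the following property for $1\le t<H$:

(P) If $v_t$ has a solved child $w$ with $W(w)<Q(v_{t-1})-4\eta$, then $v_t$ is solved.

If $v_t$ is solved and $2\le t\le t^*$, then $W(v_t)=f^*<Q(v_{t-2})-4\eta$, so (P) shows that $v_{t-1}$ is solved. Thus, if any of $v_1,\ldots,v_{t^*}$ is solved, then so is $v_1$, and (19) gives $f(\hat x)\le f^*+3\eta$.

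Assume, for a contradiction, that none of them is solved. Then $t^*<H$, since all leaves are solved. Applying (P) to the pilots of $v_t$ gives
$$g_t\ge g_{t-1}-4\eta,\qquad1\le t\le t^*.\tag{20}$$
We construct indices $0=t_0<t_1<\cdots<t_N<t^*$ with $v_{t_i}\in\mathcal S_i$ and $g_{t_i}\ge\epsilon+4\epsilon_i$. These conditions hold for $i=0$.

Given $t_{i-1}$, (17) yields
$$S_i(v_{t_{i-1}},v_{t^*})\le4\eta-(\epsilon+8\epsilon_i)+\epsilon_i\le-2\epsilon_i.$$
Let $t_i\le t^*$ be the first index after $t_{i-1}$ that passes this test. Then $v_{t_i}\in\mathcal S_i$. The index $t_i-1$ either equals $t_{i-1}$ or does not pass, so (17) gives $g_{t_i-1}\ge g_{t_{i-1}}-3\epsilon_i$. By (20),
$$g_{t_i}\ge\epsilon+8\epsilon_i-3\epsilon_i-4\eta\ge\epsilon+4\epsilon_i.$$
In particular $t_i<t^*$, which completes the induction. But $v_{t_N}\in\mathcal S_N$ is solved in Step 3, a contradiction.

We have shown that $f(\hat x)-f^*\le6\epsilon$ on the stated event. By Chebyshev's inequality, $|\hat f-f(\hat x)|\le\epsilon$ except with probability $1/L$.

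**Budget.** Given the success of Step 0, the expected cost is at most $K\alpha^{-1}\Gamma L\epsilon^{-2}$. We abort the procedure, with arbitrary output, before its cost exceeds $4/\alpha$ times this bound. By Markov's inequality, the total failure probability is at most $\alpha/2+o(1)$. Taking $\epsilon$ to be a sufficiently large multiple of $\rho(c)$ keeps the cost below $c$. □

The condition $q>2$ enters only in Step 0. For odd $d$, that step can be skipped by taking $\bar V_v=K|v|$, and a second moment suffices.

## 5 Noncritical Smoothness

When $d\ne2s$, the multilevel costs form geometric series and no logarithm remains. We include this routine consequence of the multilevel method [10] to complete the picture.

**Proposition 3** *If $d\ne2s$, then Theorem 1(i) and Theorem 2 hold with $\rho(c)$ replaced by $c^{-\min\{1/2,s/d\}}$.*

**Proof.** The lower bounds are classical; see [13]. For $c^{-1/2}$, let $F$ be a random constant $\pm1$ with mean $0$ or $\kappa c^{-1/2}$. For $c^{-s/d}$, compare the zero function with a bump of depth $\kappa c^{-s/d}$. Place the bump in one of at least $4c$ disjoint cubes, chosen so that the procedure visits it with probability at most $1/4$ on the zero function.

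For the upper bounds, choose $L$ with $2^{-sL}\asymp\epsilon$ and fix $0<\gamma<|s-d/2|$. If $d<2s$, estimate each $\mu_v$ of level $\ell\le L$ with accuracy $\epsilon2^{-\gamma\ell}$ and failure probability $\alpha2^{-(d+1)\ell-1}$. By (11) and (13), this approximates $f$ uniformly within $K\epsilon$ at cost $O(\epsilon^{-2})$.

If $d>2s$, put $\epsilon_j=\epsilon2^{-\gamma(L-j)}$ and use averages of $\lceil2^{-2sj}\epsilon_j^{-2}\rceil$ draws for terms of level $j$. First estimate $f_v$ on each cube of level $L$ and keep an $\epsilon$-minimizer $x_v$ of that estimate. The best of these points has expected gap at most $K\epsilon$.

Then, for $\ell=L,\ldots,1$, use fresh draws to estimate
$$f(x_v)=\sum_{u\supseteq v}\mu_u(x_v)+\mathbb E[(F-I_vF)(x_v)]$$
for every cube $v$ of level $\ell$, treating the last term as one of level $\ell$. In each cube of level $\ell-1$, keep the point with the smallest estimate. Each estimate has root mean-squared error at most $K\epsilon_\ell$, and the best remaining point competes with only $2^d-1$ others. The best true value therefore increases by at most $K\epsilon_\ell$ in expectation.

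Stage $\ell$ costs at most $K2^{dL}2^{-(d-2s-2\gamma)(L-\ell)}$. The final point thus has expected gap $O(\epsilon)$ at total cost $O(\epsilon^{-d/s})$. We estimate its value with $\lceil\epsilon^{-2}\rceil$ more evaluations and apply Markov's inequality. □

## 6 Conclusions

Under Assumptions 1 and 2, and with $p=s/d$, the rates for the optimal value compare as follows.

| Case | SAA with grid interpolation [14] | Minimax rate | Unavoidable cost of optimization |
|---|---|---|---|
| $p>1/2$ | $c^{-p/(2p+1)}$ | $c^{-1/2}$ | $1$ |
| $p=1/2$, $d$ even | $c^{-1/4}$ | $(c/\log c)^{-1/2}$ | $(\log c)^{1/2}$ |
| $p=1/2$, $d$ odd | $c^{-1/4}$ | $c^{-1/2}\log c$ | $\log c$ |
| $p<1/2$ | $c^{-p/(2p+1)}$ | $c^{-p}$ | $c^{1/2-p}$ |

Away from $p=1/2$, the stochastic program is only as hard as the harder of sampling and deterministic optimization. At $p=1/2$ it is strictly harder than both. The lower bound for $d=2$ holds under the second-moment assumption of [14], but we have not shown that the matching upper bound for even $d$ extends to $q=2$. The procedure of Section 4 establishes an asymptotic order in the number of evaluations, and we make no claim about its efficiency at moderate budgets.
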